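# Zero-Error Non-Adaptive Threshold Group Testing Needs $\tilde\Omega(d^2/\sqrt u)\cdot\log n$ Tests for Large $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-error non-adaptive identification of a set of at least $u$ and at most $d$ defective items among $n$ items, where a test is positive exactly when it contains at least $u\ge2$ defective items. We prove that, when $n$ is sufficiently large in terms of $d$, every design needs
$$t=\Omega\left(\left(\frac{d^2}{\sqrt u}+u^2\right)\frac{\log n}{\log^3 d}\right)$$
tests, whatever its decoding time. The term $d^2/\sqrt u$ is new and replaces the known $(d/u)^2$. Hence the coefficient of $\log n$ is at least $d^{8/5-o(1)}$ for every threshold, whereas at $u=\sqrt d$ the earlier bounds give only the counting bound. Random designs attain the coefficient $d^{2+o(1)}$, so a polynomial gap remains for intermediate thresholds. If $d\ge 2u$ and $e\ge d\log n$ erroneous outcomes must be corrected, the optimal number of tests is $\Theta(e(d+u\log u))$.

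## I. Introduction

In group testing [2], a small set of defective items is to be found by testing pools of items. In the threshold model of Damaschke [3] without a gap, a pool is positive if it holds at least $u$ defective items and negative otherwise. The case $u=1$ is classical group testing. We consider non-adaptive threshold group testing (NATGT), in which the pools are fixed beforehand, and we require correct identification of every defective set whose size lies between $u$ and $d$.

For a constant threshold, the number of tests is known up to a factor of $\log d$. Chen and Fu [4] used $O(d^{u+1}\log(n/d))$ tests. Cheraghchi [5] lowered the exponent of $d$ to two, and D'yachkov et al. [6] obtained $O(d^2\log n)$. Bui, Kuribayashi, Cheraghchi, and Echizen [1] gave an efficiently decodable scheme for all $2\le u\le d$. Its deterministic version uses
$$O\left(\left(\tfrac du\right)^u\left(\tfrac d{d-u}\right)^{d-u}d^3\log n\cdot\log\tfrac nd\right)$$
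tests. It rests on an outer matrix whose rows with exactly $u$ defective items together cover the defective set. Each such row is then decoded by means of a disjunct matrix and its complement. We ask how few rows the outer matrix can have. Every design has essentially this covering property, so the answer also limits all other schemes.

A growing threshold can help. If there are exactly $d\ge 2u$ defective items, then $O(d^2u^{-1/2}\log(n/d))$ tests suffice, as shown by De Marco et al. [7]; efficient decoding in this setting is studied in [8]. The known lower bounds weaken much faster as $u$ grows. Cheraghchi's reduction to disjunct matrices [5, Section 2.3] gives $\Omega((d/u)^2\log n/\log d)$ for large $n$, and [7] gives $\Omega(\min\{(d/u)^2,n/u\})$. The complementation idea of [1, Lemma 1], combined with [11], [12], gives $\Omega(u^2\log n/\log u)$. At $u=\sqrt d$, none of these exceeds the counting bound $\Omega(d\log(n/d))$. The recent works [9], [10] concern recovery with a small error probability, which is a weaker requirement.

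***Contributions:*** Let $d\ge4u$, and let $n$ be sufficiently large in terms of $d$. We show that every outer matrix with the covering property, and hence every design, has
$$\Omega\left(\frac{1}{r^2\log r}\cdot\frac{d^2\log n}{\sqrt{u\log d}+\log d}\right)$$
rows. Here $r\le 2+\log u$ is the least integer greater than one that does not divide $u-1$, so $r=2$ for even $u$. For $u=d^\alpha$, the exponent of $d$ in the lower bound rises from $\max\{2-2\alpha,2\alpha\}$ to $\max\{2-\alpha/2,2\alpha\}$. At $u=\sqrt d$ it rises from $1$ to $7/4$.

The method also improves the bound for exactly $d$ defective items, under a divisibility condition. We complement these results with a random-coding upper bound, which is tight when many outcomes may be erroneous. Table I gives a comparison.

**Table I. Bounds on the number of tests.** The notation $\tilde\Omega$ hides powers of $\log d$ only.

| Source | Defective items | Number of tests | Conditions |
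|---|---|---|---|
| Cheraghchi [5] | $\le d$ | $\tilde\Omega(d^2/u^2)\log n$ | large $n$ |
| From [1], [11], [12] | $\le d$ | $\tilde\Omega(u^2)\log n$ | large $n$ |
| **Theorem 3** | $\le d$ | $\tilde\Omega(d^2/\sqrt u)\log n$ | large $n$, $d\ge4u$ |
| **Theorem 5** | $\le d$ | $O((d+u\log u)\,d\log n)$ | no efficient decoder claimed |
| De Marco et al. [7] | $d$ | $\Omega(\min\{d^2/u^2,n/u\})$ | |
| **Theorem 4** | $d$ | $\tilde\Omega(d^2/u)\log n$ | large $n$, $d$ odd, $u$ even |

The main result has two limitations. First, it concerns the coefficient of $\log n$ as $n\to\infty$, and our proof takes $n$ doubly exponential in $d$. Second, the noiseless upper and lower bounds still differ by a factor of $\min\{\sqrt u,(d/u)^2\}$, up to powers of $\log d$.

Several ingredients are borrowed. Matching the parities of two sets is the standard way to bound selective and locally thin families [13], [14]. We use a sunflower theorem of Bradač, Bucić, and Sudakov [16], which extends work of Frankl and Füredi [15]. The conditioning step in Lemma 3 is known as correlation rounding [17]. Related lower bounds, for families that must split sets exactly in half, are studied in [18], [19]. The new point here is that residues need to be matched only on the few rows that are close to the threshold at one well-chosen number of defective items.

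## II. Preliminaries

Matrices are binary and are written in calligraphic letters. We write $\log$ for the base-two logarithm and use the following notation.

1. $n,d,u$: the number of items, the maximum number of defective items, and the threshold, with $2\le u\le d<n$.
2. $\mathcal T$: a $t\times n$ measurement matrix.
3. $P_j\subseteq[n]$: the support of row $j$.
4. $N_j(A)=|A\cap P_j|$: the number of items of $A$ in row $j$.
5. $\Delta=\sqrt{u\log d}+\log d$.
6. $n_0(d)$: a sufficiently large number that depends only on $d$.

Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute from now on.

### A. Problem definition

If $S$ is the defective set, test $j$ is positive exactly when $N_j(S)\ge u$. We call $\mathcal T$ a *$(d,u,n)$-design* if any two distinct sets with sizes in $[u,d]$ have different outcome vectors. The design *corrects $e$ errors* if these vectors always differ in at least $2e+1$ positions. An *exact $(d,u,n)$-design* only has to distinguish sets of size $d$.

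### B. Covering matrices

**Definition 1.** A matrix is *$(d,u)$-covering* if, for every $S\subseteq[n]$ with $u<|S|\le d$ and every $z\in S$, some row $j$ has $z\in P_j$ and $N_j(S)=u$.

An outer matrix $\mathcal G$ that satisfies conditions (i) and (ii) of [1, Theorem 3] for every defective set is $(d,u)$-covering. No scheme can do without this property.

**Lemma 1.** *Every $(d,u,n)$-design is $(d,u)$-covering.*

*Proof.* Some row distinguishes $S$ from $S\setminus\{z\}$. That row contains $z$ and has exactly $u$ items of $S$. ∎

### C. Sunflowers and disjunct matrices

Distinct sets $B_1,\dots,B_M$ form a *sunflower* with *kernel* $C$ if any two of them intersect exactly in $C$. The pairwise disjoint sets $B_i\setminus C$ are its *petals*. We need a version of the sunflower lemma in which the size of the kernel is prescribed and the number of petals may grow with $n$.

**Theorem 1** ([16, Theorem 1], with uniformity $2k$ and kernel size $k$). *For every $k\ge1$ there is a constant $C_k$ with the following property. For all $n$ and all $M\ge2$, every family of more than $C_kn^kM^k$ subsets of $[n]$ of size $2k$ contains a sunflower with $M$ petals and a kernel of size $k$.*

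A matrix is *$w$-disjunct* if no column is contained in the union of at most $w$ other columns.

**Theorem 2** ([11]). *For $w\ge2$ and $n$ sufficiently large in terms of $w$, every $w$-disjunct matrix with $n$ columns has $\Omega(w^2\log n/\log w)$ rows.*

## III. Construction of Confusable Sets

We look for an item $z$ and a set $S$ such that no row containing $z$ has exactly $u-1$ items of $S$. Then $S$ and $S\cup\{z\}$ have the same outcomes.

Suppose that $r$ does not divide $u-1$. We take $S$ to be the union of $r$ disjoint sets of a common size $k$. A row cannot have the count $u-1$ if the $r$ sets have congruent counts modulo $r$ in it. Nor can it if their counts all lie on the same side of $(u-1)/r$. For most rows this side is predictable from $k$, so congruences are needed only on the remaining rows.

Sets with equal residues are easy to find by the pigeonhole principle, but they may overlap. Deleting the overlap changes their size, and with it the set of unpredictable rows. Theorem 1 lets us prescribe the size after the deletion. Lemma 3 ensures that the prediction remains accurate whichever items are deleted.

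Throughout this section, $d\ge8$, the matrix has $t\ge1$ rows, and $r$ is an integer with $2\le r\le d$ that does not divide $u-1$. We set
$$\theta=\frac{u-1}{r},\qquad \delta=\frac1{128d^4},\qquad \lambda=\ln\frac1\delta .$$
Then $\theta$ is not an integer, $2\theta\le u$, and $\lambda\le5\log d$.

### A. Undecided rows

Fix a nonempty set $V\subseteq[n]$ and let $p_j=|P_j\cap V|/|V|$. For $k\ge1$, let $X$ be binomial with parameters $k$ and $p_j$. We call row $j$

- *$k$-low* if $\Pr[X>\theta]\le\delta$,
- *$k$-high* if $\Pr[X<\theta]\le\delta$,
- *$k$-undecided* otherwise.

Exactly one of these cases holds, since $\theta$ is not an integer.

**Lemma 2.** *For every row $j$, the following hold.*

*(a) If row $j$ is $k$-undecided, then $kp_j\le u+13\log d$.*

*(b) $p_j\cdot|\{k\ge1:\text{row }j\text{ is }k\text{-undecided}\}|\le11\Delta$.*

*Proof.* Let row $j$ be $k$-undecided and put $\mu=kp_j$. For $a>0$, the Chernoff bounds give
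$$\Pr[X\ge\mu+a]\le \exp\left(-\frac{a^2}{2(\mu+a)}\right),\qquad \Pr[X\le\mu-a]\le \exp\left(-\frac{a^2}{2\mu}\right).$$
If $\mu=\theta-a$, the first bound forces $a^2<2\theta\lambda$. If $\mu=\theta+a$, the second forces $a^2<2\lambda(\theta+a)$, and so $a<\sqrt{2\theta\lambda}+2\lambda$. Therefore
$$\theta-\sqrt{2\theta\lambda}<kp_j<\theta+\sqrt{2\theta\lambda}+2\lambda.\tag{1}$$
Since $\sqrt{2\theta\lambda}\le\theta+\lambda/2$, the right side is at most $2\theta+\frac52\lambda\le u+13\log d$. This proves (a).

Part (b) is trivial if $p_j=0$. Otherwise, the interval in (1) has length $L\le2\sqrt{5u\log d}+10\log d$, and at most $L/p_j+1$ values of $k$ satisfy (1). The product in (b) is thus at most $L+1\le11\Delta$. ∎

### B. Regular sets of items

For a set $A$ of $k$ items of $V$, let $E(A)$ be the set of rows on which the prediction fails:
$$E(A)=\{j\text{ $k$-low}:N_j(A)>\theta\}\ \cup\ \{j\text{ $k$-high}:N_j(A)<\theta\}.$$
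We use the same definition for a sequence of $k$ items, counted with multiplicity.

**Definition 2.** A subset of $V$ of size $2k$ is *good* if each of its subsets $A$ of size $k$ has $|E(A)|\le2\delta t$. The set $V$ is *regular* if, for every $1\le k\le d$, it has at least $|V|^{2k}/(2\cdot(2k)!)$ good subsets of size $2k$.

**Lemma 3.** *There is $\gamma=\gamma(d)>0$ such that every matrix with $n\ge8d^2/\gamma$ columns has a regular set $V$ with $|V|\ge\gamma n$.*

*Proof.* Put $\eta=\delta^2/(8d\,4^d)$, $\ell=\lceil1/(8\eta^2)\rceil$, and $\gamma=2^{-\ell-1}$. For a nonempty set $V$ and a uniformly random $x\in V$, let $c_V(i,j)$ be the covariance of the indicators of $x\in P_i$ and $x\in P_j$. Define
$$\sigma(V)=\frac1{t^2}\sum_{i,j=1}^tc_V(i,j)^2 .$$

We first find a large $V$ with $\sigma(V)\le\eta^2$. For a partition of $[n]$ into cells $V$, consider
$$\Phi=\sum_V\frac{|V|}n\cdot\frac1t\sum_{j=1}^tc_V(j,j)\in[0,1/4].$$
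Split a cell $V$ into $V\cap P_i$ and $V\setminus P_i$, discarding an empty part. By the law of total variance, the size-weighted variance of row $j$ over the parts is smaller than $c_V(j,j)$ by
$$\frac{c_V(i,j)^2}{c_V(i,i)}\ge4c_V(i,j)^2 .$$
If $c_V(i,i)=0$, both the decrease and the right side are zero. Averaging over $i$, we see that splitting all cells by a suitable single row lowers $\Phi$ by at least $4\sum_V\frac{|V|}n\sigma(V)$.

Start from the trivial partition, and split in this way as long as $\sum_V\frac{|V|}n\sigma(V)>\eta^2/2$. Each step lowers $\Phi$ by more than $2\eta^2$. The process therefore stops after at most $\ell$ steps, with at most $2^\ell$ cells. By Markov's inequality, the cells with $\sigma(V)\le\eta^2$ then contain at least half of the items. Fix such a cell with $|V|\ge\gamma n$. The Cauchy–Schwarz inequality gives
$$\frac1{t^2}\sum_{i,j}|c_V(i,j)|\le\eta.\tag{2}$$

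We now show that $V$ is regular. Let $k\le d$, and let $A$ be a sequence of $k$ independent uniform items of $V$. Each row belongs to $E(A)$ with probability at most $\delta$.

For one random item, the joint law of its entries in rows $i$ and $j$ has total variation distance $2|c_V(i,j)|$ from the product of its marginals. For $k$ independent items, the distance is at most $2k|c_V(i,j)|$. The events $i\in E(A)$ and $j\in E(A)$ therefore have covariance at most $2k|c_V(i,j)|$. By (2), the variable $|E(A)|/t$ has variance at most $2k\eta$. Chebyshev's inequality yields
$$\Pr\big[|E(A)|>2\delta t\big]\le\frac{2k\eta}{\delta^2}\le\frac{1}{4\cdot4^d}.$$

Now draw $2k$ independent uniform items of $V$. There are at most $4^d$ ways to select $k$ of the positions. So with probability at least $3/4$, every selection $A$ has $|E(A)|\le2\delta t$. The probability that some item is repeated is at most $2d^2/|V|\le1/4$. Thus at least half of the $|V|^{2k}$ sequences list a good set, and each good set is listed $(2k)!$ times. ∎

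### C. Avoiding the count $u-1$

**Lemma 4.** *Let $n\ge n_0(d)$ and $t\le d^2\log n$, and let $V$ be as in Lemma 3. Let $1\le k\le d$, and let $Z$ be a set of one or two items. Denote by $R$ the set of $k$-undecided rows that meet $Z$. If*
$$|R|\log r\le\frac k4\log n,\tag{3}$$
*then there is a set $S\subseteq V\setminus Z$ of size $rk$ such that $N_j(S)\ne u-1$ for every row $j$ that meets $Z$.*

*Proof.* Classify the good sets $B$ of size $2k$ by the vector $(N_j(B)\bmod r)_{j\in R}$. By (3), there are at most $n^{k/4}$ classes. Since $V$ is regular, some class has at least
$$\frac{\gamma^{2k}}{2\cdot(2k)!}\,n^{7k/4}$$
members. Put $M=\lceil\sqrt n\rceil$. For $n\ge n_0(d)$, this number exceeds $C_kn^kM^k$, which is at most $C_k2^kn^{3k/2}$. By Theorem 1, the class contains a sunflower with $M$ petals, each of size exactly $k$.

Subtracting the counts of the common kernel shows that all petals have the same residues modulo $r$ on $R$. Moreover, each petal $A$ is a subset of a good set, so $|E(A)|\le2\delta t$. The binary entropy function satisfies $H(x)\le2\sqrt x$. Hence the number of possible sets $E(A)$ is at most
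$$\sum_{i\le2\delta t}\binom ti\le2^{H(2\delta)t}\le2^{t/(4d^2)}\le n^{1/4}.$$
It follows that at least $n^{1/4}\ge r+2$ petals have the same set $E(A)$. The petals are disjoint, so at most two of them meet $Z$. Choose $r$ of the others, say $A_1,\dots,A_r$, and let $S$ be their union.

Consider a row $j$ that meets $Z$. There are two cases.

1. The row is $k$-undecided. Then $j\in R$, and $N_j(S)\equiv rN_j(A_1)\equiv0\pmod r$. Since $r$ does not divide $u-1$, we have $N_j(S)\ne u-1$.
2. The row is $k$-low or $k$-high. The sets $E(A_i)$ coincide and $\theta$ is not an integer, so the counts $N_j(A_1),\dots,N_j(A_r)$ are either all greater than $\theta$ or all less than $\theta$. Hence $N_j(S)\ne r\theta=u-1$. ∎

## IV. Number of Tests

### A. Up to $d$ defective items

By Lemma 2(b), a dense row is undecided for only a few sizes $k$, while a sparse row is unlikely to contain $z$. We therefore choose both $k$ and $z$ at random.

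**Theorem 3.** *Let $u\ge2$, $d\ge4u$, and $n\ge n_0(d)$. Let $r$ be the least integer greater than one that does not divide $u-1$. Then every $(d,u)$-covering matrix with $n$ columns, and in particular every $(d,u,n)$-design, has*
$$t>\frac{1}{320\,r^2\log r}\cdot\frac{d^2\log n}{\sqrt{u\log d}+\log d}$$
*rows.*

*Proof.* Suppose that $t$ is at most the stated quantity. Then $t\le d^2\log n$. Take $V$ from Lemma 3. Since $u$ does not divide $u-1$, we have $r\le u\le d/4$. Consequently,
$$K:=\left\lfloor\frac{d-1}r\right\rfloor\ge\frac{d-r}r\ge\frac{3d}{4r}.$$

Choose $k$ uniformly among the integers in $(K/2,K]$, of which there are at least $K/2$. Independently, choose $z$ uniformly in $V$. Let $R$ be the set of $k$-undecided rows that contain $z$. Row $j$ contains $z$ with probability $p_j$, so Lemma 2(b) gives
$$\mathbb E|R|\le\frac2K\cdot11\Delta t .$$
Fix $k$ and $z$ for which $|R|$ is at most this value. The assumed bound on $t$ and the inequality $d/r\le4K/3$ give
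$$|R|\log r\le\frac{22\,d^2\log n}{320\,r^2K}\le\frac{22\cdot16}{320\cdot9}\,K\log n<\frac K8\log n<\frac k4\log n .$$

Apply Lemma 4 with $Z=\{z\}$. We obtain a set $S$ that does not contain $z$, has size $rk$ with $u<3d/8<rk\le d-1$, and satisfies $N_j(S)\ne u-1$ whenever $z\in P_j$. No row containing $z$ has exactly $u$ items of $S\cup\{z\}$, which contradicts Definition 1. The statement for designs follows from Lemma 1. ∎

The two confusable sets have more than $3d/8$ items each. The bound therefore holds even if the number of defective items is promised to lie between $3d/8$ and $d$.

**Corollary 1.** *For all $2\le u\le d$ and $n\ge n_0(d)$, every $(d,u,n)$-design has*
$$t=\Omega\left(\left(\frac{d^2}{\sqrt u}+u^2\right)\frac{\log n}{\log^3d}\right)$$
*rows. In particular, $t=\Omega(d^{8/5}\log n/\log^3d)$.*

*Proof.* We first show that
$$t=\Omega(u^2\log n/\log u),\tag{4}$$
following [1, Lemma 1] and [12]. For $u\le4$, this follows from $t\ge\log\binom nu$. Let $u\ge5$ and $w=\lfloor(u-1)/2\rfloor$.

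A set of size $u$ makes a row positive exactly when it misses the complement of that row. Hence, in the complementary matrix $\overline{\mathcal T}$, distinct sets of $u$ columns have distinct unions. If $\overline{\mathcal T}$ is not $w$-disjunct, take a column $z$ contained in the union of a set $B$ of at most $w$ other columns, and delete $B\cup\{z\}$.

The remaining matrix is $w$-disjunct. Otherwise it would contain another such pair $z',B'$. We could then extend $B\cup B'$ to a set $F$ of $u-1$ columns avoiding $z$ and $z'$, and the sets $F\cup\{z\}$ and $F\cup\{z'\}$ would have the same union. In either case we have a $w$-disjunct matrix with at least $n-u$ columns, and Theorem 2 gives (4).

If $d<4u$, then $d^2/\sqrt u\le16u^2$, so (4) suffices. Let $d\ge4u$, and let $r$ be as in Theorem 3. The least common multiple of $1,\dots,r-1$ divides $u-1$ and is at least $2^{r-2}$. Thus $r\le2+\log u$. It follows that $r^2\log r$ is both $O(\log^{5/2}d)$ and $O(\sqrt u)$, so
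$$r^2\log r\cdot\Delta=O(\sqrt u\log^3d).$$
Theorem 3 and (4) now give the first claim. For the second, $d^2/\sqrt u\ge d^{8/5}$ when $u\le d^{4/5}$, and $u^2\ge d^{8/5}$ otherwise. ∎

The scheme of [1] multiplies the number of rows of its outer matrix by that of a $(d+1)$-disjunct matrix. Applying Theorem 3 to the former and Theorem 2 to the latter gives the following.

**Corollary 2.** *Let $u\ge 2$, $d\ge4u$, and $n\ge n_0(d)$. Every instance of [1, Theorem 3] whose outer matrix satisfies conditions (i) and (ii) for all defective sets of size in $[u,d]$ uses $\tilde\Omega(d^4/\sqrt u)\log^2n$ tests.*

### B. Exactly $d$ defective items

When the size is known, we cannot average over $k$. We use Lemma 2(a) instead.

**Theorem 4.** *Let $d\ge8$, $2\le u\le d$, and $n\ge n_0(d)$. Suppose that $r\ge2$ divides $d-1$ but not $u-1$. Then every exact $(d,u,n)$-design has*
$$t>\frac{(d-1)^2\log n}{8r^2\log r\,(u+13\log d)}$$
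*rows. In particular, $t=\Omega(d^2\log n/(u+\log d))$ if $d$ is odd and $u$ is even.*

*Proof.* Suppose otherwise, so that $t\le d^2\log n$. Take $V$ from Lemma 3 and put $k=(d-1)/r$. Choose a uniformly random pair $Z=\{z,z'\}$ of distinct items of $V$. By Lemma 2(a), the expected number of $k$-undecided rows that meet $Z$ is at most
$$\frac{2t(u+13\log d)}k\le\frac{k\log n}{4\log r}.$$
Hence (3) holds for some $Z$. Let $S$ be the set given by Lemma 4, which has size $d-1$. Adding either $z$ or $z'$ to $S$ changes no outcome. The distinct sets $S\cup\{z\}$ and $S\cup\{z'\}$, both of size $d$, therefore have the same outcome vector, a contradiction. ∎

### C. An upper bound and erroneous tests

To measure the remaining gap, we analyze a random design whose rows have different densities, in the spirit of [5], [7]. An averaging argument of Plotkin type shows that it is optimal when the number of errors is large.

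**Theorem 5.** *Let $2\le u\le d<n$ and $e\ge0$.*

*(a) There is a $(d,u,n)$-design that corrects $e$ errors and has $O((d+u\log u)(d\log n+e))$ rows.*

*(b) Every $(d,u,n)$-design that corrects $e$ errors has $t\ge\left(e+\frac12\right)\sum_{s=u}^d\frac s{s-u+1}$ rows.*

*If $d\ge2u$ and $e\ge d\log n$, the optimal number of tests is therefore $\Theta(e(d+u\log u))$.*

*Proof.* (a) Consider first a row that contains each item independently with probability $p$. Let $S\ne S'$ satisfy $u\le s=|S|\le|S'|\le d$. We claim that the row distinguishes these sets with probability at least
$$f_s(p)=\binom{s-1}{u-1}p^u(1-p)^{s-u+1}.$$

If $|S'|>s$, the probabilities of a positive outcome for the two sets differ by at least $\binom s{u-1}p^u(1-p)^{s-u+1}\ge f_s(p)$.

If $|S'|=s$, the two outcomes are independent and identically distributed given the entries in $S\cap S'$. They differ with probability equal to twice the expected conditional variance of the outcome for $S$. Conditioning on more entries cannot increase this expectation. When all but one of the entries in $S$ are given, the expectation equals $f_s(p)$. This proves the claim.

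Now put $a=(u-1)/(4d)$ and $b=1-1/(4u)$. Draw $p\in[a,b]$ with density proportional to $\omega(p)=1/(p^2(1-p))$. Since $\omega(p)=p^{-2}+p^{-1}+(1-p)^{-1}$, we have
$$\int_a^b\omega(p)\,dp\le\frac2a+\ln(4u)=\frac{8d}{u-1}+\ln(4u).$$
The function $(u-1)f_s(p)\omega(p)$ on $[0,1]$ is the density of $Y$, the $(u-1)$th smallest of $s-1$ independent uniform points. Markov's inequality, applied to the numbers of points below $a$ and above $b$, gives
$$\Pr[Y<a]\le\frac{(s-1)a}{u-1}\le\frac14,\qquad\Pr[Y>b]\le\frac{(s-1)(1-b)}{s-u+1}\le\frac14 .$$
Thus $\int_a^bf_s\omega\ge1/(2(u-1))$. The row therefore distinguishes $S$ from $S'$ with probability at least
$$q=\frac1{16d+2u\ln(4u)}.$$

Take $t=\lceil(16d\ln(n+1)+4e+8)/q\rceil$ independent rows, each with its own $p$. By the Chernoff bound, a fixed pair is distinguished by at most $2e$ rows with probability at most $\exp(-tq/8)<(n+1)^{-2d}$. There are at most $(n+1)^{2d}$ pairs, so a suitable matrix exists.

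(b) Let $x_1,\dots,x_{d+1}$ be a uniformly random sequence of distinct items, and fix a row. For $u\le s\le d$, all zero-one patterns with exactly $u$ ones on $x_1,\dots,x_{s+1}$ have the same probability, which we call $\beta_s$. The row distinguishes $\{x_1,\dots,x_s\}$ from $\{x_1,\dots,x_{s-1},x_{s+1}\}$ with probability
$$\pi_s=2\binom{s-1}{u-1}\beta_s .$$
Its $u$th one occurs at position $s+1$ with probability
$$\binom s{u-1}\beta_s=\frac s{s-u+1}\cdot\frac{\pi_s}2 .$$
The latter events are disjoint for different $s$, so $\sum_s\frac s{s-u+1}\pi_s\le2$. For each $s$, the sum of $\pi_s$ over all rows is at least $2e+1$. Summing over the rows proves (b).

The sum in (b) equals $d-u+1+(u-1)\sum_{i=1}^{d-u+1}1/i$, which is $\Omega(d+u\log u)$ for $d\ge2u$. This gives the last statement. ∎

## V. Conclusion

The covering property behind the scheme of [1] is necessary for every zero-error design. For large $n$, it costs $\tilde\Omega(d^2/\sqrt u)\log n$ tests when $d\ge 4u$. Together with the bound from sets of size $u$, this shows that no choice of threshold, matrix, or decoder can bring the deterministic result of [1] below $d^{8/5-o(1)}\log n$ tests as $n\to\infty$.

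Two questions remain open. Our argument pays for every row whose count is within about $\sqrt u$ of the threshold, although only a row with count exactly $u-1$ can detect the extra item. We conjecture that this loss can be avoided, so that the optimal coefficient of $\log n$ is $d^{2\pm o(1)}$ for every threshold. It would also be useful to prove Theorem 3 for $n$ polynomial in $d$.
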